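# Proving Expected Sensitivity with a Shared Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soundness theorem for the logic 𝔼pRHL of Barthe, Espitau, Grégoire, Hsu and Strub turns a derivation into a separate coupling for each pair of inputs. We exchange these quantifiers under three assumptions. The post-distance is a concave, non-decreasing function, vanishing at zero, of an $L_1$-embeddable distance such as Hamming or Euclidean distance. The post-condition is an equivalence relation. The programs draw at most $r$ fair bits. Then a single way of computing outputs from a random seed preserves every output distribution exactly and witnesses all such derivable judgments, on all pairs of inputs at once, with their bounds multiplied by $28(r+1)$. This factor is independent of the dimension and of the number of inputs. With a larger constant, any one chosen pair keeps its original bound.

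A factor $(r+1)/2$ is necessary, and the assumptions on the post-distance and post-condition cannot be dropped, even for one bit. For arbitrary metrics and finitely many inputs, we characterize the optimal factor exactly. We also show that the probabilistic case rule of 𝔼pRHL is unsound as printed, and we repair it. Our results concern the repaired logic.

## 1 Introduction

A probabilistic program has low *expected sensitivity* if nearby inputs lead to output distributions that can be coupled at small average distance. Barthe et al. (2018) introduced this notion together with a relational logic, 𝔼pRHL, for proving it. Their main theorem says that a derivable judgment

$$\{\Phi;d\}\ s_1\sim_f s_2\ \{\Psi;d'\}$$

is valid: for every pair of inputs $(m_1,m_2)$ in $\Phi$, some coupling of the outputs is supported in $\Psi$ and has expected $d'$ at most $f(d(m_1,m_2))$.

### 1.1 Expected Sensitivity with a Shared Seed

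The coupling in that theorem may depend on both inputs. A run that sees only its own input cannot use it, and the couplings for three inputs need not fit into one joint distribution. Yet many uses of stability, such as retraining a model or running replicas on slightly different data, involve runs that share nothing but a seed.

We therefore ask for random variables $X_{s,m}$ on one probability space, each distributed as the output of $s$ on $m$, such that

$$\mathbb E\,[d'(X_{s_1,m_1},X_{s_2,m_2})]\le\kappa\cdot f(d(m_1,m_2))\qquad\text{for all }(m_1,m_2)\in\Phi .$$

We call $\kappa$ the *loss*. The complete relational logics developed since 2018 keep the pairwise semantics and do not address this question. The general bounds of Li and Anantharam (2019) on the loss grow with the number of inputs, the size of the output space, or its dimension. For unrestricted distributions on the Euclidean plane, they show that no finite loss is possible.

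### 1.2 A Stronger Soundness Theorem

We bound the loss by the randomness that the program uses. Suppose that $\Psi$ is an equivalence relation and that $d'=\varphi\circ\rho$, where $\rho$ embeds isometrically in $L_1$ and $\varphi$ is concave and non-decreasing with $\varphi(0)=0$. For programs that draw at most $r$ fair bits, Theorem 4.3 gives loss $28(r+1)$. The implementation depends only on $\rho$ and $\Psi$, so one witness serves many judgments.

The theorem also gives an implementation with loss $1$ on any prescribed pair of inputs and loss $113(r+1)$ on all the others. For these judgments it therefore contains the original conclusion. The implementation uses the whole output distribution, and we do not claim that it is efficient.

### 1.3 Outline and Core Contributions

After a motivating example (§2), we present the following results.

- A sampler that couples all discrete distributions at once, with a dimension-free bound for concave transforms of $L_1$ distances (§3).
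- A counterexample to the printed rule [SeqCase], a repair, and the shared-seed soundness theorem with a matching lower bound (§4).
- Applications to the stochastic gradient method and to contractive loops, with losses independent of the number of iterations (§5).
- The exact optimal loss for arbitrary metrics on a finite graph of inputs (§6).

We discuss related work in §7 and open problems in §8.

## 2 Sampling from an Unordered Training Set

Each iteration of the stochastic gradient method starts by drawing a training example:

$$i\xleftarrow{\$}[n];\quad z\leftarrow S[i].$$

Suppose that the examples lie in $\mathbb R^k$ and that their order carries no meaning. The natural distance between two training sets is then $\min_\pi\frac1n\sum_i\|S[i]-S'[\pi(i)]\|$, where $\pi$ ranges over permutations. The rule [Rand], applied with an optimal $\pi$, bounds the expected value of $\|z-z'\|$ by this distance.

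Neither run knows $\pi$, and the obvious substitutes fail. Take

$$S=\{(0,0),(\varepsilon,1)\},\qquad S'=\{(0,1),(\varepsilon,0)\},$$

which are at distance $\varepsilon$ for small $\varepsilon$. If both runs sort lexicographically and share the index, their samples are at distance $1$. If both take the example with the least random hash value, their choices are independent, and the expected distance is at least $1/2$.

Our theorem gives a rule for choosing an exactly uniform example whose loss is $O(\log n)$, for all pairs of training sets and in every dimension.

## 3 Shared-Seed Sensitivity

### 3.1 Mathematical Preliminaries

**Distances.** A *cut distance* on a set $\mathcal M$ is a map

$$\rho(x,y)=\lambda(A_x\triangle A_y),$$

where $(Z,\lambda)$ is a σ-finite measure space and each $A_x\subseteq Z$ has finite measure. On $\mathbb R$, letting $A_x$ be the interval between $0$ and $x$ gives $|x-y|$. Sums and integrals of this example give Hamming distance, $\ell_1$ distance and $L_1$ distance. They also give Euclidean distance, since $\|x-y\|_2$ is a constant multiple of $\mathbb E|\langle g,x-y\rangle|$ for a standard Gaussian vector $g$. Applying a cut distance to some variables of two memories gives a cut distance on memories.

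A *gauge* is a concave, non-decreasing map $\varphi:\mathbb R^+\to\mathbb R^+$ with $\varphi(0)=0$. Examples are $a$, $\min(a,1)$ and $\mathbf 1[a>0]$. For every gauge, $\varphi\circ\rho$ is a pseudometric, and

$$\varphi(a)\le\varphi(\delta)\,(1+a/\delta)\qquad(a\ge0,\ \delta>0).\tag{1}$$

**Distributions.** All sub-distributions have countable support. A *coupling* of $\mu$ and $\nu$ is a sub-distribution on pairs with these marginals. A random variable *has law* $\mu$ if it equals each $x$ with probability $\mu(x)$, and equals $\bot$ otherwise. We extend every relation by the pair $(\bot,\bot)$, which is at distance zero.

Let $\Psi$ be an equivalence relation, and let $[x]$ be the class of $x$. The *residual information* of $x\in\operatorname{supp}\mu$ is

$$\iota_\mu(x)=\log_2\frac{\mu([x])}{\mu(x)} .$$

We call $\mu$ an *$r$-bit* distribution if $\iota_\mu\le r$ on its support. The output of a program whose only randomness is at most $r$ fair bits is $r$-bit for every $\Psi$.

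Randomness on which $\Psi$ forces agreement is not counted. For example, the program may first draw from any discrete distribution into a variable that it never changes again. If $\Psi$ equates this variable on both sides, the output is still $r$-bit.

### 3.2 One Sampler for All Distributions

**Theorem 3.1.** *Let $\rho$ be a cut distance and $\Psi$ an equivalence relation on $\mathcal M$. There is a probability space carrying, for every sub-distribution $\mu$ on $\mathcal M$, a random variable $X_\mu$ with law $\mu$, such that the following holds. If $\gamma$ is a coupling of $\mu$ and $\nu$ supported in $\Psi$, then $(X_\mu,X_\nu)\in\Psi$ almost surely, and for every gauge $\varphi$,*

$$\mathbb E\,[\varphi(\rho(X_\mu,X_\nu))]\le14\sum_{x,y}\gamma(x,y)\,\varphi(\rho(x,y))\,\bigl(2+\iota_\mu(x)+\iota_\nu(y)\bigr).\tag{2}$$

We give the construction here for trivial $\Psi$ and distributions of weight one. Appendix A proves (2) and treats the general case.

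The seed has four independent parts:

1. a Poisson process $(z_n,t_n)_n$ on $Z\times(0,\infty)$ with intensity $\lambda\otimes dt$;
2. a uniform $\theta\in[0,1)$, which defines the times $\tau_j=e^{j+\theta}$ for $j\in\mathbb Z$;
3. independent rate-one exponential variables $E_{j,N}$, for $j\in\mathbb Z$ and finite $N\subseteq\mathbb N$;
4. one further uniform variable.

The *name* of $x$ at time $t$ is $\{n:t_n\le t,\ z_n\in A_x\}$, which is almost surely finite. The *cell* $C_t(x)$ consists of the points with the same name. Two points $x,v$ lie in different cells from the time

$$T_{xv}=\min\{t_n:z_n\in A_x\triangle A_v\}$$

onwards. This time is exponential with rate $\rho(x,v)$, and infinite if $\rho(x,v)=0$. Each claim below involves only countably many points, so we can discard the exceptional null sets together.

The cells at the times $\tau_j$ form a tree with levels $j\in\mathbb Z$. A cell $D$ of level $j$ with name $N$ receives the clock $E_D=E_{j,N}$. Among the children $D$ of a cell $C$ with $\mu(C)>0$, the one minimizing $E_D/\mu(D)$ *wins for $\mu$*. Given the tree, $D$ wins with probability $\mu(D)/\mu(C)$, and races at different cells are independent.

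A point $x\in\operatorname{supp}\mu$ is *selected* if its cell wins at every level. Given the tree, this has probability

$$\lim_{J\to\infty}\frac{\mu(C_{\tau_J}(x))}{\mu(C_{\tau_{-J}}(x))}=\mu\{v:\rho(x,v)=0\}.$$

Two points at positive distance cannot both be selected, because at some level they lie in different children of one cell. The probabilities above sum to one over the classes of points at distance zero, so almost surely exactly one such class is selected. We use the last part of the seed to draw $X_\mu$ from $\mu$ conditioned on this class. Thus $X_\mu$ has law $\mu$.

### 3.3 Keeping One Pair Optimal

Fix a gauge $\varphi$ and put $c=\varphi\circ\rho$. Let $W(\mu,\nu)$ be the infimum of $\mathbb E_\gamma[c]$ over couplings $\gamma$ supported in $\Psi$, with $\inf\emptyset=\infty$. Gluing couplings along a common marginal shows that $W$ satisfies the triangle inequality. A finite infimum is attained, because the couplings of two discrete distributions are compact under pointwise convergence and Fatou's lemma applies.

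For random variables, let $\Delta(X,Y)=\mathbb E[c(X,Y)]$ if $(X,Y)\in\Psi$ almost surely, and $\Delta(X,Y)=\infty$ otherwise. This also satisfies the triangle inequality. For $r$-bit distributions, Theorem 3.1 gives

$$\Delta(X_\mu,X_\nu)\le\kappa\,W(\mu,\nu),\qquad\kappa=28(r+1).\tag{3}$$

**Proposition 3.2.** *Let $\mu_1,\mu_2$ be $r$-bit with $w=W(\mu_1,\mu_2)<\infty$. There are random variables $Y_\mu$ with law $\mu$, on one probability space, such that $\Delta(Y_{\mu_1},Y_{\mu_2})=w$ and*

$$\Delta(Y_\mu,Y_\nu)\le(4\kappa+1)\,W(\mu,\nu)\qquad\text{for all $r$-bit }\mu,\nu.$$

*Proof.* If $w=0$, take $Y=X$. Otherwise draw $(a,b)$ from an optimal coupling of $\mu_1$ and $\mu_2$, with the missing mass on $(\bot,\bot)$. Then draw two seeds, the first conditioned on $X_{\mu_1}=a$ and the second on $X_{\mu_2}=b$. Each seed has its original law. We obtain two families $X$ and $X'$ satisfying (3), with $\Delta(X_{\mu_1},X'_{\mu_2})=w$.

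Let $h(\mu)=\max(0,1-W(\mu,\mu_2)/w)$, and let $U$ be an independent uniform variable in $[0,1)$. Set $Y_\mu=X'_\mu$ if $U<h(\mu)$, and $Y_\mu=X_\mu$ otherwise. Since $h(\mu_1)=0$ and $h(\mu_2)=1$, the first claim holds.

Now let $W(\mu,\nu)<\infty$, and assume by symmetry that $h(\mu)\ge h(\nu)$. The variables $Y_\mu,Y_\nu$ come from different families with probability $h(\mu)-h(\nu)\le W(\mu,\nu)/w$. If this probability is positive, then $W(\mu,\mu_2)<w$ and $W(\mu,\mu_1)<2w$. Passing through $X'_{\mu_2}$, $X_{\mu_1}$ and $X_\mu$ gives

$$\Delta(X'_\mu,X_\nu)\le\kappa w+w+2\kappa w+\kappa W(\mu,\nu).$$

Averaging over $U$ yields $\Delta(Y_\mu,Y_\nu)\le\kappa W(\mu,\nu)+(3\kappa+1)W(\mu,\nu)$. ∎

## 4 Program Logic

### 4.1 Proof System

We use the language pWhile and the judgments of Barthe et al. (2018). A program $s$ maps a memory $m\in\mathcal M$ to a sub-distribution $[\![s]\!]_m$. In a judgment, $d$ and $d'$ are non-negative functions of two memories, and $f(z)=\alpha z+\beta$ with $\alpha,\beta\ge0$. Validity was recalled in §1. The subscripts $\triangleleft$ and $\triangleright$ refer to the left and right memory.

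The rule [Rand] couples two samplings along a mass-preserving bijection. As in the Glauber example of that paper, the bijection may depend on both memories.

One rule needs correction. The rule [SeqCase] concludes $\{\Phi;d\}\ s_1;s_1'\sim_f s_2;s_2'\ \{\Psi';d''\}$ from four premises:

1. $\{\Phi;d\}\ s_1\sim_{f_0}s_2\ \{\Psi;d'\}$;
2. $\Psi$ implies $\bigvee_i e_{i\triangleleft}$;
3. $\{\Psi\wedge e_{i\triangleleft};d'\}\ s_1'\sim_{f_i}s_2'\ \{\Psi';d''\}$ for each $i$;
4. $(\sum_ip_if_i)\circ f_0\le f$ for all $(m_1,m_2)\in\Phi$, where $p_i$ is the probability of $e_i$ under $[\![s_1]\!]_{m_1}$.

**Proposition 4.1.** *With this rule, 𝔼pRHL derives an invalid judgment.*

*Proof.* Let $s$ be $b\xleftarrow{\$}\{0,1\};\ y\leftarrow2bx$. Put $d=|x_\triangleleft-x_\triangleright|$ and $d'=|y_\triangleleft-y_\triangleright|$, and let $\Psi$ be $b_\triangleleft=0\Rightarrow y_\triangleleft=y_\triangleright$. The identity coupling derives $\{\top;d\}\ s\sim_{\mathrm{id}}s\ \{\Psi;d'\}$.

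Follow $s$ by $y\leftarrow y$ and split on $b$. The case $b=1$ has transformer $\mathrm{id}$. In the case $b=0$ the pre-condition forces $d'=0$, so [Conseq] gives the transformer $0$. Hence [SeqCase] bounds the expected value of $d'$ by $d/2$. But the mean of $y$ is $x$, so every coupling has expected $d'$ at least $d$. ∎

The rule overlooks that the intermediate distance may be correlated with the case. We add a fifth premise:

5. $d'$ does not depend on the variables modified by $s_1,s_2$, and $\Phi$ implies $d'\le f_0(d)$.

This allows the usual use of the rule, a split after samplings that leave the distance unchanged. From now on, *derivable* refers to this repaired rule together with [Assg], [Rand], [Seq], [Case], [Cond], [While], [Conseq], [Struct], [Frame-D], [Mult-Max] and [Trans].

**Proposition 4.2.** *Every derivable judgment is valid.*

*Proof.* Barthe et al. (2018, Appendix A of the extended version) show that each of the other rules preserves validity, by arguments that do not use [SeqCase].

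For the repaired rule, fix $(m_1,m_2)\in\Phi$ and let $\gamma$ witness premise 1. For each pair $q$ in its support, choose a case $i(q)$ by premise 2 and a witness $\gamma_q$ by premise 3. Then $\sum_q\gamma(q)\gamma_q$ has the required marginals and support.

By premise 5, $d'(q)=d'(m_1,m_2)\le z$, where $z=f_0(d(m_1,m_2))$. The pairs with $i(q)=i$ have mass at most $p_i$. So the expected value of $d''$ is at most $\sum_ip_if_i(z)\le f(d(m_1,m_2))$. ∎

### 4.2 Soundness with a Shared Seed

**Definition.** A *seeded implementation* is a family of random variables $X_{s,m}$ on one probability space, where $X_{s,m}$ has law $[\![s]\!]_m$. It *witnesses* $\{\Phi;d\}\ s_1\sim_fs_2\ \{\Psi;d'\}$ *with loss* $\kappa$ if, for every $(m_1,m_2)\in\Phi$, the pair $(X_{s_1,m_1},X_{s_2,m_2})$ lies in $\Psi$ almost surely and has expected $d'$ at most $\kappa f(d(m_1,m_2))$.

**Theorem 4.3 (Shared-seed soundness).** *Let $\rho$ be a cut distance and $\Psi$ an equivalence relation on memories. Consider the derivable judgments*

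$$\{\Phi;d\}\ s_1\sim_fs_2\ \{\Psi;\varphi\circ\rho\}$$

*in which $\varphi$ is a gauge and, for some $r\ge0$, both $[\![s_1]\!]_{m_1}$ and $[\![s_2]\!]_{m_2}$ are $r$-bit for all $(m_1,m_2)\in\Phi$.*

1. *One seeded implementation, depending only on $\rho$ and $\Psi$, witnesses every such judgment with loss $28(r+1)$.*
2. *For each such judgment and each pair $(m_1,m_2)\in\Phi$, some seeded implementation witnesses the judgment with loss $113(r+1)$ and meets the bound $f(d(m_1,m_2))$ itself on that pair.*

*Proof.* Put $X_{s,m}=X_\mu$ for $\mu=[\![s]\!]_m$, using Theorem 3.1. For $(m_1,m_2)\in\Phi$, Proposition 4.2 gives

$$W([\![s_1]\!]_{m_1},[\![s_2]\!]_{m_2})\le f(d(m_1,m_2)).$$

Part 1 follows from (3). Part 2 follows in the same way from Proposition 3.2, since $4\cdot28(r+1)+1\le113(r+1)$. ∎

The proof uses derivability only through validity, so it applies to any sound logic for these judgments. The pointwise form of (2) also covers loops with no bound on the number of bits.

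**Corollary 4.4.** *Let $\rho$, $\Psi$ and $\varphi$ be as above. Suppose that $s_1,s_2$ sample only fair bits, and end with the number of bits drawn in a variable $k$. If*

$$\{\Phi;d\}\ s_1\sim_fs_2\ \{\Psi;\ (2+k_\triangleleft+k_\triangleright)\cdot(\varphi\circ\rho)\}$$

*is valid, then the implementation of Theorem 4.3(1) witnesses $\{\Phi;d\}\ s_1\sim_fs_2\ \{\Psi;\varphi\circ\rho\}$ with loss $14$.*

*Proof.* Every possible output $x$ is reached by a run of probability $2^{-x(k)}$, so its residual information is at most $x(k)$. Apply (2) to the coupling given by validity. ∎

### 4.3 Optimality

**Theorem 4.5.** *There are loop-free programs and derivable judgments with the following properties.*

1. *For each integer $r\ge1$: the program uses $r$ bits, $\Psi=\top$, the post-distance is Hamming distance, and every witness has loss at least $(r+1)/2$.*
2. *For each $p>1$ and each $K$: the program uses one bit, $\Psi=\top$, the post-distance is the $p$-th power of Hamming distance, and every witness has loss at least $K$.*
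3. *For each $K$: the program uses one bit, $\Psi=\top$, the post-distance is a graph metric, and every witness has loss at least $K$.*
4. *The program uses one bit, $\Psi$ is reflexive and symmetric, and there is no witness.*

*Proof.* Let $C\subseteq\mathbb F_2^n$ be a linear code of dimension $r$, and let $|\cdot|$ denote Hamming weight. Consider the program

$$u\xleftarrow{\$}C;\quad y\leftarrow x+u,$$

with pre-distance $d=\min_{c\in C}|x_\triangleleft+x_\triangleright+c|$. Applying [Rand] with $u\mapsto u+c$, for a minimizing $c$, makes $|y_\triangleleft+y_\triangleright|$ equal to $d$. This derives the judgment from $d^p$ to $|y_\triangleleft+y_\triangleright|^p$ with $f=\mathrm{id}$, for every $p\ge1$.

Take a witness, fix the initial values of $u$ and $y$, and let $F(x)\in x+C$ be the output on $x$. Since $d$ vanishes within a coset, $F$ is almost surely constant on cosets. Its image $A$ then has $2^{n-r}$ points, one in each coset.

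The edge-isoperimetric inequality for the cube (Harper 1964) states that at least $|A|\log_2(2^n/|A|)=r|A|$ edges leave $A$. If $a\in A$ and $a+e_i\in A$, then $F(a)+F(a+e_i)=e_i$. If $a\in A$ and $a+e_i\notin A$, this sum is $e_i+c$ for a nonzero codeword $c$. Because $F$ is constant on cosets, the second outcome occurs for a fraction at least $r/n$ of all pairs $(x,x+e_i)$. All these pairs have $d\le1$.

*Part 1.* Take the Hadamard code with each coordinate repeated twice. Then $n=2^{r+1}\ge4$, and nonzero codewords have weight $n/2$. The average output distance over these pairs is at least

$$1+\frac rn\Bigl(\frac n2-2\Bigr)=1+\frac r2-\frac r{2^r}\ge\frac{r+1}2 .$$

Taking expectations gives the claim.

*Parts 2 and 4.* Take $C=\{0^n,1^n\}$. For the $p$-th power, the loss is at least $(n-1)^p/n$, which is unbounded in $n$.

The same bijection derives the post-condition $|y_\triangleleft+y_\triangleright|\le1$ from the pre-condition $d\le1$. For $n\ge3$, a witness of this judgment is again constant on cosets. It therefore always sends some pair with $d\le1$ to distance $n-1>1$, a contradiction.

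*Part 3.* There are connected $8$-regular graphs of arbitrarily large girth $g$ (Erdős and Sachs 1963). Take one with $N$ vertices, and give each of its $4N$ edges a uniformly random sign $\epsilon_{xx'}\in\mathbb F_2$. A labelling $B$ of the vertices by bits *violates* an edge if $B(x)+B(x')\ne\epsilon_{xx'}$.

By Hoeffding's inequality, a fixed labelling violates at most a tenth of the edges with probability at most $e^{-1.28N}<2^{-N}$. So we can fix signs for which every labelling violates more than a tenth. Form the graph that joins $(x,b)$ to $(x',b+\epsilon_{xx'})$. It is connected, since no labelling satisfies every edge.

The program $b\xleftarrow{\$}\{0,1\};\ y\leftarrow(x,b)$ has, by [Rand], the bound $1$ for adjacent inputs in the metric of this graph. Each seed of a witness defines a labelling $B$.

Suppose that $B$ violates $xx'$. A path from $(x,B(x))$ to $(x',B(x'))$ projects to a walk which, together with the edge $xx'$, is closed and has total sign $1$. The edges that this closed walk uses an odd number of times form a nonempty subgraph with even degrees, which contains a cycle. The path therefore has length at least $g-1$, and the loss is at least $(g-1)/10$. ∎

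## 5 Stability of Iterative Programs

### 5.1 Stochastic Gradient Method, Revisited

Let $\ell(z,\cdot)$ be convex, $L$-Lipschitz and $\beta$-smooth, and let its gradient be $K$-Lipschitz in the example $z\in\mathbb R^k$. With the gauge $\varphi(a)=\min(2L,Ka)$, we have

$$\|\nabla\ell(z,w)-\nabla\ell(z',w)\|\le\varphi(\|z-z'\|).$$

For multisets $S,S'$ of $n$ examples, put $d(S,S')=\min_\pi\frac1n\sum_i\varphi(\|S[i]-S'[\pi(i)]\|)$.

**Proposition 5.1.** *Fix an initial point and step sizes $0\le\alpha_t\le2/\beta$. The stochastic gradient method has a seeded implementation that ignores the order of the examples and satisfies, for all $S,S'$,*

$$\mathbb E\|w_T(S)-w_T(S')\|\le28(1+\log_2n)\,d(S,S')\sum_{t<T}\alpha_t .$$

*Proof.* The law of a uniform example is $(\log_2n)$-bit. At each step, draw the example by Theorem 3.1 with a fresh part of the seed. The coupling of §2 gives

$$\mathbb E[\varphi(\|z_t-z_t'\|)]\le28(1+\log_2n)\,d(S,S').$$

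For convex $\beta$-smooth losses and these step sizes, the map $w\mapsto w-\alpha_t\nabla\ell(z,w)$ is non-expansive (Hardt et al. 2016, Lemma 3.7). Hence

$$\|w_{t+1}-w'_{t+1}\|\le\|w_t-w'_t\|+\alpha_t\varphi(\|z_t-z_t'\|).$$

Sum over $t$ and take expectations. ∎

Replacing one example gives $d(S,S')\le2L/n$. The same seed also handles reordering the examples and perturbing all of them.

### 5.2 Contractive Loops

The last proof uses non-expansiveness for each fixed sample. A derivation may only show contraction under a coupling that depends on both states. The loss can still be made independent of the number of iterations, up to an additive error.

**Proposition 5.2.** *Let $\rho\le D$ be a cut distance on states, and define $W$ from $\rho$ and $\Psi=\top$. Let $P_a$ be a terminating loop body with parameter $a$ that draws at most $r$ fair bits. Suppose that*

$$W(P_a(x),P_b(y))\le\alpha\,\rho(x,y)+\eta(a,b),$$

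*where $0\le\alpha<1$ and $\eta(a,a)=0$. For all $T\ge n\ge1$, the $T$-fold iterate has a seeded implementation $F$ such that, for all $a,b,x,y$,*

$$\mathbb E[\rho(F(a,x),F(b,y))]\le28(nr+1)\frac{\eta(a,b)}{1-\alpha}+2\alpha^nD .$$

*Proof.* Fix a state $x_0$, and let $\mu_a=P_a^n(x_0)$, which is $nr$-bit. Sequential composition of couplings gives $W(\mu_a,\mu_b)\le\eta(a,b)/(1-\alpha)$, and $W(P_a^n(x'),\mu_a)\le\alpha^nD$ for every $x'$.

Since $P_a^T(x)$ is a mixture of the distributions $P_a^n(x')$, it has a coupling with $\mu_a$ of cost at most $\alpha^nD$. Draw $X_{\mu_a}$ by Theorem 3.1, and then draw $F(a,x)$ from the conditional law of this coupling. Conclude by (3) and the triangle inequality. ∎

## 6 Path Coupling and Arbitrary Metrics

By Theorem 4.5, the number of bits does not control the loss for general metrics. For these, we determine the loss from the structure of the inputs. Path coupling glues witnesses along a path. We glue them along all paths at once.

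Let $G=(V,E)$ be a finite connected graph with edge lengths $b_{uv}>0$. Its universal cover is a tree $\widetilde G$ with a projection $\pi$ to $G$, and the lengths induce a metric $\widetilde d$ on it. A *section* is a map $S$ from $V$ to the vertices of $\widetilde G$ with $\pi(S(v))=v$. Define

$$\operatorname{str}(G,b)=\inf_S\ \max_{uv\in E}\frac{\mathbb E[\widetilde d(S(u),S(v))]}{b_{uv}},$$

where $S$ ranges over random sections.

**Theorem 6.1.** *Let $d'$ be a pseudometric, $\Psi$ an equivalence relation, and $s$ any program. Let the vertices of $G$ be input memories. Suppose that each edge $uv$ satisfies the pre-condition of a derivable judgment for $s\sim s$ with post-condition $\Psi$, post-distance $d'$ and bound at most $b_{uv}$.*

1. *For every $\kappa>\operatorname{str}(G,b)$, some seeded implementation of $s$ on $V$ satisfies $\Psi$ and has expected distance at most $\kappa b_{uv}$ on every edge.*
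2. *For every $(G,b)$ and every $\kappa<\operatorname{str}(G,b)$, this conclusion fails for some such program and judgments.*

*Proof.* *Part 1.* Proposition 4.2 gives a coupling for each edge. Root $\widetilde G$ at a vertex $a_0$, and draw $Y_{a_0}$ with law $[\![s]\!]_{\pi(a_0)}$. Moving outwards, draw each $Y_a$ given its parent from the coupling of the projected edge.

Then $Y_a$ has law $[\![s]\!]_{\pi(a)}$, all these variables are $\Psi$-related, and $\mathbb E[d'(Y_a,Y_{a'})]\le\widetilde d(a,a')$. Take an independent random section $S$ whose ratio is at most $\kappa$, and return $Y_{S(v)}$ on input $v$.

*Part 2.* Fix a large $R$. Since free groups are residually finite, $G$ has a finite connected cover $H$ in which every cycle has length greater than $R$. On input $v$, let the program return a uniform point of the fibre over $v$. Let $d'$ be the path metric of $H$, and let $\Psi=\top$. The lifts of an edge $uv$ form a bijection between the two fibres, so [Rand] and [Conseq] derive the bound $b_{uv}$.

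Suppose that an implementation $F$ has loss $\kappa$, and put $B=\sum_{uv}b_{uv}$. By Markov's inequality, the event $\sum_{uv}d'(F(u),F(v))\le R$ has probability at least $1-\kappa B/R$.

On this event, choose a shortest path from $F(u)$ to $F(v)$ for every edge. The union of these paths is connected and has total length at most $R$, so it is a tree. Lifting this tree to $\widetilde G$ gives a section $S$ with $\widetilde d(S(u),S(v))\le d'(F(u),F(v))$ on every edge. Conditioning on the event yields

$$\operatorname{str}(G,b)\le\frac{\kappa}{1-\kappa B/R},$$

which is false for large $R$. ∎

If $G$ is a tree, the identity section attains loss $1$. For a cycle with $n$ unit edges, the optimal loss is $2-2/n$. Cutting a uniformly random edge attains this value. It cannot be improved, because a closed tour through $n$ distinct integers has length at least $2(n-1)$.

## 7 Related Work

**Relational logics.** The language, judgments and rules used here are due to Barthe et al. (2018). Wang et al. (2020) treat loops with random running time, and Aguirre et al. (2021) give a pre-expectation calculus for sensitivity. Avanzini et al. (2025) introduce the quantitative logic eRHL. Barthe et al. (2026) prove completeness for almost surely terminating programs with unbounded assertions, and Sun et al. (2027) prove relative completeness for pRHL judgments without termination assumptions. These works enlarge the set of provable pairwise bounds. We strengthen what follows from such a bound. We know of no earlier report of Proposition 4.1.

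**Coupling many distributions.** The closest work is that of Li and Anantharam (2019), which extends Kleinberg and Tardos (2002) and Charikar (2002). They obtain loss $55.7(1+\ln M)$ on an $M$-point metric space, $23.1\ln N$ for $N$ distributions, and $O(\sqrt k\log q)$ on a Euclidean grid of side $q$ and dimension $k$. None of these bounds is finite on the example of §2.

Naor et al. (2025) give dimension-free correlated sampling of subsets when only the coordinate marginals must be preserved. Kumabe and Yoshida (2023) study Lipschitz graph algorithms both in transport distance and under shared randomness. Fill and Machida (2001) study the analogous gap between pairwise and simultaneous couplings for partial orders. Embeddings and hash families for the earth mover's distance (Andoni et al. 2008; Jayaram et al. 2024) concern the same geometry, but do not return samples with prescribed laws.

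**Techniques.** Sampling down a random hierarchy of partitions comes from Kleinberg and Tardos (2002). Exponential races are used as couplings by Li and El Gamal (2018), Angel and Spinka (2019), and Li and Anantharam (2019). Cuts arriving in continuous time appear in the Mondrian process (Roy and Teh 2008). Measuring a cell by its average radius, and charging this radius to the loss of mass, follows Chen et al. (2022). Quotients of the cube by codes were used for transport lower bounds by Khot and Naor (2006). Theorem 6.1(1) combines the gluing argument of Bubley and Dyer (1997) with random tree approximation.

## 8 Conclusion

For concave transforms of $L_1$ distances and post-conditions that are equivalence relations, an expected sensitivity proof for an $r$-bit program also gives stability under a shared seed. The worst-case loss is $\Theta(r+1)$.

Three questions remain open here: the best constant, which lies between $1/2$ and $28$; the loss for $\ell_p$ distances with $p>2$; and which derivations yield an implementation that runs in polynomial time.

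## A Soundness of the Sampler

We prove Theorem 3.1 from two lemmas. The first bounds the probability that two races with the same clocks have given, distinct winners. Write $a_+=\max(a,0)$.

**Lemma A.1.** *Let $(a_l)$ and $(b_l)$ be countable families of non-negative weights with sums $a,b\in(0,\infty)$. Let $E_l$ be independent rate-one exponential variables, let $I$ minimize $E_l/a_l$, and let $J$ minimize $E_l/b_l$. If $i\ne k$ and $a_i,b_k>0$, then*

$$\Pr[I=i,\,J=k]\le\frac2{ab}\Bigl(b_k(a_i-b_i)_++a_i(b_k-a_k)_+\Bigr).$$

*Proof.* Put $u=E_i/a_i$ and $v=E_k/b_k$. Up to a null set, the event says that $E_l\ge\max(a_lu,b_lv)$ for every $l$. For $l=i$ and $l=k$, these conditions define the region

$$Q=\{(u,v)\in(0,\infty)^2:a_iu\ge b_iv,\ b_kv\ge a_ku\}.$$

On $Q$, the density of $(u,v)$ is $a_ib_k\exp(-\max(a_iu,b_iv)-\max(a_ku,b_kv))$. The probability is therefore

$$a_ib_k\iint_Q\exp\Bigl(-\sum_l\max(a_lu,b_lv)\Bigr)\,du\,dv\ \le\ a_ib_k\iint_Q g,$$

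where $g(u,v)=e^{-\max(au,bv)}$. The integral of $g$ over the whole quadrant is $2/(ab)$.

On the part of $Q$ with $u\le v$, we have $(b_i/a_i)v\le u\le v$. Since $g$ is non-increasing in $u$, its integral over this interval is at most $(1-b_i/a_i)_+\int_0^vg\,du$. So this part contributes at most $(1-b_i/a_i)_+\cdot2/(ab)$ to $\iint_Qg$. By symmetry, the other part contributes at most $(1-a_k/b_k)_+\cdot2/(ab)$. ∎

The second lemma bounds the average radius of a cell, summed over all scales. It uses the Mecke formula (Last and Penrose 2017, Theorem 4.1): for a Poisson process $\Pi$ with σ-finite intensity $\Lambda$ and measurable $g\ge0$,

$$\mathbb E\sum_{p\in\Pi}g(p,\Pi)=\int\mathbb E[g(p,\Pi+\delta_p)]\,\Lambda(dp).$$

Fix a point $x$ and a sub-distribution $\xi$ with $\xi(x)>0$, and define

$$R^\xi_t(x)=\frac1{\xi(C_t(x))}\sum_{v\in C_t(x)}\xi(v)\,\rho(x,v).$$

**Lemma A.2.** *For every point $y$ and every $c\ge1$,*

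$$\int_0^\infty\mathbb E[R^\xi_t(x)]\,dt\le\ln\frac1{\xi(x)},\tag{4}$$

$$\int_0^\infty\mathbb E\bigl[\mathbf 1[T_{xy}\le ct]\,R^\xi_t(x)\bigr]\frac{dt}t\le c\,\rho(x,y)\ln\frac1{\xi(x)}.\tag{5}$$

*Proof.* Let $M(t)=\xi\{v:T_{xv}>t\}=\xi(C_t(x))$ and $M^-(t)=\xi\{v:T_{xv}\ge t\}$. If $\rho(x,v)>0$, then almost surely

$$\frac1{M^-(T_{xv})}=\sum_n\mathbf 1[z_n\in A_x\triangle A_v]\,\frac{\mathbf 1[T_{xv}\ge t_n]}{M^-(t_n)},$$

because only the first cut separating $x$ from $v$ contributes.

Adding a point at time $t$ does not change $\mathbf 1[T_{xv}\ge t]/M^-(t)$. For each outcome, this quantity equals $\mathbf 1[T_{xv}>t]/M(t)$ for all but countably many $t$. The Mecke formula thus gives

$$\mathbb E\Bigl[\frac1{M^-(T_{xv})}\Bigr]=\rho(x,v)\int_0^\infty\mathbb E\Bigl[\frac{\mathbf 1[T_{xv}>t]}{M(t)}\Bigr]dt .$$

Multiply by $\xi(v)$, sum over $v$, and group the points by their separation time. This yields

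$$\int_0^\infty\mathbb E[R_t^\xi(x)]\,dt=\mathbb E\sum_{t}\frac{M^-(t)-M(t)}{M^-(t)}\le\mathbb E\sum_t\int_{M(t)}^{M^-(t)}\frac{dm}m,$$

where $t$ runs over the finite separation times. The intervals $(M(t),M^-(t)]$ are disjoint and lie in $[\xi(x),1]$. This proves (4).

For (5), bound the indicator by the number of Poisson points in $(A_x\triangle A_y)\times(0,ct]$. Let $\xi_z$ be the restriction of $\xi$ to the points that $z$ does not separate from $x$. Adding a point $(z,t')$ changes $R^\xi_t(x)$ into $R^{\xi_z}_t(x)$ if $t'\le t$, and has no effect otherwise. By the Mecke formula,

$$\mathbb E\bigl[\mathbf 1[T_{xy}\le ct]\,R^\xi_t(x)\bigr]\le t\int_{A_x\triangle A_y}\Bigl(\mathbb E[R_t^{\xi_z}(x)]+(c-1)\,\mathbb E[R_t^\xi(x)]\Bigr)\lambda(dz).$$

Divide by $t$ and integrate. Since $\xi_z(x)=\xi(x)$, applying (4) to $\xi_z$ and to $\xi$ gives (5). ∎

*Proof of Theorem 3.1.* First let $\Psi$ be trivial and let $\mu,\nu$ have weight one. We may identify points at distance zero, since this preserves the left side of (2) and cannot increase the right side. Put $\sigma=(\mu+\nu)/2$.

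**The joint law.** Condition on the tree. Take distinct points $u\in\operatorname{supp}\mu$ and $v\in\operatorname{supp}\nu$. Let $C$ be their last common cell, with children $D\ni u$ and $D'\ni v$. The event $\{X_\mu=u,\,X_\nu=v\}$ is the intersection of four events that depend on disjoint sets of clocks:

- $C$ and all its ancestors win for both distributions. This has probability at most $\min(\mu(C),\nu(C))$.
- $D$ wins for $\mu$, and $D'$ wins for $\nu$. Lemma A.1 bounds this probability.
- All cells of $u$ below $D$ win for $\mu$. This has probability $\mu(u)/\mu(D)$.
- All cells of $v$ below $D'$ win for $\nu$. This has probability $\nu(v)/\nu(D')$.

Multiply these bounds, and use $\max(\mu(C),\nu(C))\ge\sigma(C)$ and $\mu,\nu\le2\sigma$. The conditional probability of $\{X_\mu=u,\,X_\nu=v\}$ is at most

$$4\,(\mu(D)-\nu(D))_+\frac{\mu(u)}{\mu(D)}\frac{\sigma(v)}{\sigma(C)}\;+\;4\,(\nu(D')-\mu(D'))_+\frac{\nu(v)}{\nu(D')}\frac{\sigma(u)}{\sigma(C)}.\tag{6}$$

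Let $S_1$ and $S_2$ be the sums over $(u,v)$ of $\varphi(\rho(u,v))$ times the first and the second term of (6), respectively. The left side of (2) is at most $\mathbb E[S_1]+\mathbb E[S_2]$.

**Charging to the coupling.** For every cell $D$,

$$(\mu(D)-\nu(D))_+\le\sum_{x\in D,\ y\notin D}\gamma(x,y).$$

Write $C_j$ for $C_{\tau_j}(x)$. Grouping the pairs $(u,v)$ by their cell $D$ gives $S_1\le4\sum_{x\ne y}\gamma(x,y)\,B(x,y)$, where

$$B(x,y)=\sum_j\mathbf 1[T_{xy}\le\tau_j]\sum_{u\in C_j}\ \sum_{v\in C_{j-1}\setminus C_j}\frac{\mu(u)}{\mu(C_j)}\frac{\sigma(v)}{\sigma(C_{j-1})}\,\varphi(\rho(u,v)).$$

Fix $(x,y)$ in the support of $\gamma$ with $\delta=\rho(x,y)>0$. By (1) and $\rho(u,v)\le\rho(x,u)+\rho(x,v)$,

$$B(x,y)\le\varphi(\delta)\Biggl(\sum_j\Bigl(1-\frac{\sigma(C_j)}{\sigma(C_{j-1})}\Bigr)+\frac1\delta\sum_j\mathbf 1[T_{xy}\le\tau_j]\bigl(R^\mu_{\tau_j}(x)+R^\sigma_{\tau_{j-1}}(x)\bigr)\Biggr).$$

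Put $L=\ln(2/\mu(x))$, which bounds both $\ln(1/\mu(x))$ and $\ln(1/\sigma(x))$. Since $1-q\le\ln(1/q)$, the first sum is at most $L$ by telescoping.

For measurable $g\ge0$, averaging over $\theta$ turns $\sum_jg(\tau_j)$ into $\int_0^\infty g(t)\,dt/t$. Apply (5) to $\mu$ with $c=1$, and to $\sigma$ with $c=e$. The second sum then has expectation at most $(1+e)\delta L$.

Hence $\mathbb E[B(x,y)]\le(2+e)\,\varphi(\delta)\,L$. As $L=(1+\iota_\mu(x))\ln2$ and $4(2+e)\ln2<14$,

$$\mathbb E[S_1]\le14\sum_{x,y}\gamma(x,y)\,\varphi(\rho(x,y))\,(1+\iota_\mu(x)).$$

Exchanging $\mu$ and $\nu$ gives the same bound for $S_2$ with $\iota_\nu(y)$ in place of $\iota_\mu(x)$. Adding the two proves (2) in this case.

**The general case.** For each sub-distribution on $\Psi$-classes, fix disjoint intervals in $[0,1)$ whose lengths are its masses. Add one independent uniform variable to the seed. Given $\mu$, use this variable to select a class $K$ with probability $\mu(K)$, and return $\bot$ if no class is selected. Otherwise apply the construction of §3.2 to $\mu(\cdot\mid K)$. The result has law $\mu$.

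If $\gamma$ is supported in $\Psi$, then $\mu$ and $\nu$ give each class the same mass. They therefore select the same class, or both return $\bot$. For each class $K$ of positive mass, $\gamma(\cdot\mid K\times K)$ couples the two conditional laws, and $\log_2(1/\mu(x\mid K))=\iota_\mu(x)$. Apply the case already proved to each $K$, and sum with weights $\mu(K)$ to obtain (2). ∎
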